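# Posterior consistency in semi-parametric regression under the Kullback–Leibler condition alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with a nonparametric prior on a symmetric error density. Suppose that the prior density of the coefficients is bounded, and is bounded away from zero near the true value. We show that the posterior is then consistent, almost surely and exponentially fast, at every error density in the Kullback–Leibler support of its prior. No regularity of the error density is needed, and the covariates, which must be non-degenerate, may grow arbitrarily fast. Among priors for the coefficients with a continuous density near the true value, our condition is also necessary. The argument gives a rate of convergence that allows $o(n)$ covariates and requires no sieve. This rate cannot be improved in general, and in particular the Kullback–Leibler condition does not imply the $\sqrt n$ rate. Polya trees, Dirichlet mixtures and stochastic regressors are treated as applications.

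*Keywords:* consistency; equivariance; Kullback–Leibler support; linear regression; Polya tree; rate of convergence

## 1. Introduction

Consider observations
$$Y_i=x_i^T\theta+\epsilon_i,\qquad i=1,2,\ldots,\tag{1.1}$$
where the $x_i\in\mathbb R^p$ are non-random and the errors are i.i.d. with a density $f$ in the set $\mathcal F$ of densities symmetric about zero. The prior is $\Pi=\tilde\Pi\times\mu$ on $\mathcal F\times\mathbb R^p$, and $(f_0,\theta_0)$ is the true parameter. The posterior is weakly consistent if the posterior probability of each neighbourhood of $(f_0,\theta_0)$, with the weak topology on $\mathcal F$, tends to one almost surely. Let $K(f,g)=\int f\log(f/g)$. We write $f_0\in\mathrm{KL}(\tilde\Pi)$ if
$$\tilde\Pi\{f:K(f_0,f)<\delta\}>0\quad\text{for all }\delta>0.\tag{1.2}$$

When $\theta$ is known, (1.2) implies weak consistency (Schwartz 1965). When $\theta$ is unknown, Schwartz's argument needs control of $K(f_0,f(\cdot-a))$ for small shifts $a$. These numbers can be infinite for every $a\ne0$, even if $f=f_0$.

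Ghosal *et al.* (1999) dealt with this difficulty in the location problem. Amewou-Atisso, Ghosal, Ghosh and Ramamoorthi (2003), henceforth AGGR, did so for an intercept and one covariate. Their main result, Theorem 4.1, gives weak consistency for $\theta_0$ in the support of $\mu$ under the following conditions:

- The covariate is bounded, and positive fractions of its values lie on each side of an interval around zero.
- The density $f_0$ is continuous, $f_0(0)>0$, and $f_0(\cdot-a)<C_\eta g_\eta$ for $|a|<\eta$, where $g_\eta\in\mathcal F$ and $C_\eta\to1$ as $\eta\to0$.
- For all small $\eta$ and all $\delta>0$, the prior charges the set where $K(g_\eta,f)<\delta$ and $\int g_\eta\log_+^2(g_\eta/f)<\infty$.

Tokdar (2006) extended the approach to location–scale mixtures, and Wu and Ghosal (2008b) to multiple regression. Choi and Ramamoorthi (2008) obtained consistency outside an unspecified null set of the prior. Rates were derived by Ghosal and van der Vaart (2007). Rates and Bernstein–von Mises theorems were derived by Chae *et al.* (2019a) and, for sparse coefficients, by Chae *et al.* (2019b) and Lee *et al.* (2021). These four papers reach stronger conclusions than ours about the density, but use smooth error densities and bounds on the covariates. Kleijn (2021) treats a support boundary model in which shifts make $K$ infinite. For normal errors, Armagan *et al.* (2013) allow $p=o(n)$.

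We show that (1.2) by itself suffices, for any non-degenerate design, when $\mu$ has a bounded density that is bounded away from zero near $\theta_0$. The proof does not bound the denominator of the posterior from below. It bounds the whole ratio by averaging over translations of the data.

The averaging inequality is proved in Section 2, and the tests it requires are constructed in Section 3. Section 4 contains the main theorem and a rate of convergence in growing dimension. Section 5 treats other priors $\mu$ and includes the theorem of AGGR as a special case. In Section 6 we show that the condition on $\mu$ and the rate are sharp. AGGR asked whether the posterior of $\theta$ converges at the $\sqrt n$ rate; we find that under their conditions it can be arbitrarily slow. Sections 7 and 8 give applications.

## 2. A bound for the posterior

We assume that $(f,y)\mapsto f(y)$ is jointly measurable. After translating $\mu$ and the data, we may take $\theta_0=0$. We do so in Sections 2 and 3 and in all proofs.

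Let $X$ be the matrix with rows $x_1^T,\ldots,x_n^T$, and let $Y=(Y_1,\ldots,Y_n)$. Write $f^n(z)=\prod_{i\le n}f(z_i)$, $P_f^n$ for the corresponding law, and $P_0$, $\mathrm E_0$ for the true law and expectation. Put
$$m(z)=\int f^n(z)\,d\tilde\Pi(f),\qquad D(z)=\int m(z-Xt)\,d\mu(t),$$
so that
$$\Pi(\mathcal W\mid z)=D(z)^{-1}\int_{\mathcal W}f^n(z-Xt)\,d\Pi(f,t).$$
Let $H=m/D$, with $H=0$ where $m=0$ or $D=\infty$. Finally, set
$$R_n=m(Y)/f_0^n(Y),\qquad I_n=D(Y)/f_0^n(Y).$$

The ratio $R_n$ belongs to the problem in which $\theta$ is known. By Schwartz (1965), (1.2) implies
$$e^{n\delta}R_n\to\infty\quad\text{a.s., for every }\delta>0.\tag{2.1}$$
Estimating under a prior predictive law and then passing to $P_0$ is an idea found in Barron (1988) and Kleijn (2021). We apply it to $m$, which is the predictive density given the null event $\{\theta=\theta_0\}$. The next lemma makes this possible. It is a local form of the equivariance of the flat-prior posterior, which goes back to Pitman (1939).

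**Lemma 2.1.** *Suppose that $\mu$ is at least $c>0$ times Lebesgue measure on $\{|t|\le r\}$. Then, for every $w\in\mathbb R^n$ and every Borel set $T\subset\mathbb R^p$ of diameter at most $r$,*
$$\int_T H(w+Xt)\,dt\le 1/c.$$

**Proof.** Let $J=\int_Tm(w+Xt)\,dt$. For $t\in T$ we have $t-T\subset\{|s|\le r\}$, and hence
$$D(w+Xt)\ge c\int_{t-T}m(w+X(t-s))\,ds=cJ.$$
If $0<J<\infty$, integrate the bound $H(w+Xt)\le m(w+Xt)/(cJ)$ over $T$. If $J$ is $0$ or $\infty$, the integrand vanishes almost everywhere on $T$. □

By Fubini's theorem, the lemma shows that $H<\infty$ almost everywhere. If the prior charges $\{f:K(f_0,f)<\infty\}$, then $m(Y)>0$ a.s. It follows that $0<D(Y)<\infty$ a.s., so the posterior is well defined.

**Theorem 2.1.** *Let $\mu$ have a density $\mu'$ with $\mu'\ge c>0$ on $\{|t|\le r\}$. Let $G\subset\mathbb R^n$ and $\mathcal W\subset\mathcal F\times\mathbb R^p$ be measurable, and put $T_w=\{t:w+Xt\in G\}$. Suppose that:*

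(i) *for each $f$ there is a Borel set $G_f$ with $P_f^n(G_f^c)\le b$ such that $w\in G_f$ and $t\in T_w$ imply $(f,t)\notin\mathcal W$;*

(ii) *each $T_w$ is covered by countably many Borel sets $Q_j$, of diameter at most $r$, with $\sum_j\sup_{Q_j}\mu'\le c\Lambda$.*

*Then*
$$\mathrm E_0\big[1_G(Y)\,R_n\,\Pi(\mathcal W\mid Y)\big]\le\Lambda b.$$

**Proof.** The left-hand side is at most $\int_Gm(z)\Pi(\mathcal W\mid z)\,dz$. By Tonelli's theorem and the substitution $z=w+Xt$, this equals
$$\int\!\!\int f^n(w)\left[\int_{T_w}1_{\mathcal W}(f,t)\,H(w+Xt)\,\mu'(t)\,dt\right]dw\,d\tilde\Pi(f).$$
By (i), the bracket vanishes when $w\in G_f$. By (ii) and Lemma 2.1, it never exceeds $\Lambda$. □

## 3. Exponentially consistent tests

Let $F$ and $F_0$ be the distribution functions of $f$ and $f_0$. Define
$$\Delta(z,f)=\sup_{v,s\in\mathbb R^p,\ u\in\mathbb R}\Big|\frac1n\sum_{i\le n:\ x_i^Tv\ge0}\big(1\{z_i\le u+x_i^Ts\}-F(u+x_i^Ts)\big)\Big|.$$
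Counting signs of residuals on one side of the design is the device of AGGR and of regression depth (Rousseeuw and Hubert 1999). Gao (2020) analyses regression depth by Vapnik–Chervonenkis (VC) theory. The additional variable $u$ will remove all conditions on $f_0$ at the origin.

**Lemma 3.1.** *There is a universal constant $C_0$ such that, for every design, every $f$ and every $\eta\ge C_0\sqrt{p/n}$,*
$$P_f^n\{z:\Delta(z,f)>\eta\}\le e^{-n\eta^2/2}.$$

The proof is standard and is given in the Appendix. To measure the effect of $\theta$, put
$$\rho_n(t)=\frac1n\sum_{i=1}^n\big(1\wedge|x_i^Tt|\big),\qquad\gamma_n=\inf_{|v|=1}\rho_n(v).$$
Since $1\wedge ab\ge(1\wedge a)(1\wedge b)$ for $a,b\ge0$,
$$\rho_n(t)\ge\gamma_n(1\wedge|t|).\tag{3.1}$$
As $F_0$ is absolutely continuous, it has a positive derivative at some point $u_0$. Hence there is $\kappa=\kappa(f_0)>0$ with
$$F_0(u_0+a)-F_0(u_0-a)\ge\kappa(1\wedge a)\quad\text{for all }a\ge0.\tag{3.2}$$

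**Lemma 3.2.** *If $f\in\mathcal F$, $\Delta(w,f)\le\eta$ and $\Delta(w+Xt,f_0)\le\eta$, then*
$$\rho_n(t)\le8\eta/\kappa\qquad\text{and}\qquad\|F-F_0\|_\infty\le10\eta.\tag{3.3}$$

**Proof.** Put $a_i=x_i^Tt$. Take $s=0$ in $\Delta(w,f)$ and $s=t$ in $\Delta(w+Xt,f_0)$. The indicators then coincide, so for all $u$ and $v$,
$$\Big|\frac1n\sum_{x_i^Tv\ge0}\big(F_0(u+a_i)-F(u)\big)\Big|\le2\eta.\tag{3.4}$$
By symmetry, $F(u)+F(-u)=1$ and $F_0(-u+a_i)=1-F_0(u-a_i)$. Adding the sums in (3.4) at $u$ and at $-u$ therefore gives
$$\Big|\frac1n\sum_{x_i^Tv\ge0}\big(F_0(u+a_i)-F_0(u-a_i)\big)\Big|\le4\eta.$$
Using this with $v=t$ and with $v=-t$, we obtain
$$\frac1n\sum_{i=1}^n\big(F_0(u+|a_i|)-F_0(u-|a_i|)\big)\le8\eta\quad\text{for all }u.\tag{3.5}$$
The first assertion follows from (3.2). The $i$th term of (3.5) is at least $|F_0(u+a_i)-F_0(u)|$, so the second follows from (3.4) with $v=0$. □

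From now on, let $G_\eta=\{z:\Delta(z,f_0)\le\eta\}$, and let $\mathcal W_\eta$ be the set of $(f,t)$ for which (3.3) fails. Both depend on $n$. For $\eta\ge C_0\sqrt{p/n}$, the two lemmas give
$$P_0(Y\notin G_\eta)\le e^{-n\eta^2/2},\qquad\sup_{(f,t)\in\mathcal W_\eta}P_f^n\{w:w+Xt\in G_\eta\}\le e^{-n\eta^2/2}.\tag{3.6}$$

**Proposition 3.1.** *Let $\mu$ have a density $\mu'\ge c>0$ on $\{|t|\le r\}$, where $r\le1$, and be absolutely continuous on all of $\mathbb R^p$. Let $\eta\ge C_0\sqrt{p/n}$. Then*
$$\mathrm E_0\big[1_{G_\eta}(Y)\,R_n\,\Pi(\mathcal W_\eta\mid Y)\big]\le\Lambda e^{-n\eta^2/2}\tag{3.7}$$
*in each of the following cases:*

(i) *$8\eta<\kappa\gamma_nr$ and $\Lambda=\sup\mu'/c$;*

(ii) *the design is arbitrary and $\Lambda=c^{-1}\sum_Q\sup_Q\mu'$, where $Q$ runs over a partition of $\mathbb R^p$ into cubes of diameter at most $r$.*

**Proof.** Apply Theorem 2.1 with $G_f=\{w:\Delta(w,f)\le\eta\}$. Its first condition holds by Lemmas 3.1 and 3.2. Its second condition is immediate in case (ii).

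In case (i), let $t,t'\in T_w$. Lemma 3.2, applied with $(w+Xt',f_0,t-t')$ in place of $(w,f,t)$, gives $\rho_n(t-t')<\gamma_nr$. By (3.1), $|t-t'|<r$. Thus $T_w$ serves as its own cover. □

## 4. Consistency and rate of convergence

**Assumption 1.** $\liminf_{n\to\infty}\gamma_n>0$.

**Assumption 2.** *The prior $\mu$ has a bounded density $\mu'$ that is bounded away from zero on a neighbourhood of $\theta_0$.*

The dimension $p$ is fixed except in Theorem 4.2.

**Theorem 4.1.** *Let $f_0$ be any symmetric density in $\mathrm{KL}(\tilde\Pi)$, and let Assumption 2 hold.*

(a) *Under Assumption 1, for every $\delta>0$ there is $d>0$ such that, almost surely for all large $n$,*
$$\Pi\big\{|\theta-\theta_0|+\|F-F_0\|_\infty>\delta\ \big|\ Y_1,\ldots,Y_n\big\}\le e^{-nd}.\tag{4.1}$$
*In particular, the posterior is weakly consistent.*

(b) *If $\sum_{j\in\mathbb Z^p}\sup_{j+[0,1)^p}\mu'<\infty$, then for every design (4.1) holds with $\rho_n(\theta-\theta_0)$ in place of $|\theta-\theta_0|$.*

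**Proof.** Fix a small $\eta>0$. In either case Proposition 3.1 gives (3.7) for all large $n$, with $\Lambda$ independent of $n$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,
$$1_{G_\eta}(Y)\,R_n\,\Pi(\mathcal W_\eta\mid Y)\le e^{-n\eta^2/4}.$$
By (3.6) and (2.1), we also have $Y\in G_\eta$ and $R_n\ge e^{-n\eta^2/8}$ for large $n$, almost surely. Hence $\Pi(\mathcal W_\eta\mid Y)\le e^{-n\eta^2/8}$. As $\eta$ is arbitrarily small, this proves (b).

If $8\eta<\kappa\gamma_n$, then (3.1) shows that outside $\mathcal W_\eta$,
$$|t|+\|F-F_0\|_\infty\le\{8/(\kappa\gamma_n)+10\}\eta.\tag{4.2}$$
This proves (a). □

**Remark 4.1.** The density $f_0$ may be unbounded, discontinuous or zero near the origin. The Kullback–Leibler neighbourhoods of $(f_0,\theta_0)$ in the joint model may even have prior probability zero. This happens if $f_0$ is uniform on $[-1,1]$ and $\tilde\Pi$ is carried by densities on that interval. Part (b) applies to normal and Student priors, for which the error distribution is thus estimated consistently under no condition at all on the design.

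**Remark 4.2.** The design condition of AGGR implies Assumption 1. Let $x_i=(1,\xi_i)^T$, with positive fractions of the $\xi_i$ above $a_0>0$ and below $-a_0$. For a unit vector $v$, on one of these two groups $|v_1+v_2\xi_i|\ge|v_1|+a_0|v_2|\ge1\wedge a_0$.

If $|x_i|\le L$ with $L\ge1$, and $\lambda_n$ is the least eigenvalue of $X^TX/n$, then $\lambda_n/L^2\le\gamma_n\le\lambda_n^{1/2}$. With known standard normal errors and a standard normal $\mu$, the posterior is normal, with variance $(1+n\lambda_n)^{-1}$ in some direction. So for bounded covariates, Assumption 1 is necessary for the conclusion of (a).

In the next result $f_0$ is fixed, while $p$, the design, $\theta_0$ and both priors may depend on $n$. Let $\mu$ have a density $\mu'$, fix $r\in(0,1]$ and put
$$\Lambda_n=\sup\mu'\Big/\inf_{|\theta-\theta_0|\le r}\mu'(\theta).$$

**Theorem 4.2.** *Suppose that Assumption 1 holds and that, for all large $n$,*
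$$\tilde\Pi\{f:K(f_0,f)\le\varepsilon_n^2\}\ge e^{-n\varepsilon_n^2}.\tag{4.3}$$
*If $\bar\varepsilon_n=\varepsilon_n+\sqrt{(p+\log\Lambda_n)/n}\to0$, then for every $M_n\to\infty$,*
$$\mathrm E_0\,\Pi\big\{|\theta-\theta_0|+\|F-F_0\|_\infty>M_n\bar\varepsilon_n\ \big|\ Y\big\}\to0.$$

**Proof.** By (4.2), it suffices to show that $\mathrm E_0\Pi(\mathcal W_\eta\mid Y)\to0$ when $\eta=M_n\bar\varepsilon_n\to0$ and $M_n\to\infty$. Note that $n\bar\varepsilon_n^2\ge1+n\varepsilon_n^2+\log\Lambda_n$.

Apply Lemma A.1 to $\tilde\Pi$ conditioned on the set in (4.3). It gives $R_n\ge\exp(-n\varepsilon_n^2-n\eta^2/4)$ outside an event of probability at most $4/M_n^2$. By (3.6) and Proposition 3.1(i), for large $n$,
$$\mathrm E_0\Pi(\mathcal W_\eta\mid Y)\le e^{-M_n^2/2}+4M_n^{-2}+\Lambda_n\exp(n\varepsilon_n^2-n\eta^2/4).$$
The right-hand side tends to zero. □

**Remark 4.3.** For a fixed $\tilde\Pi$, (1.2) implies (4.3) for some $\varepsilon_n\to0$. For the standard normal prior and $r=1$, $\log\Lambda_n=(|\theta_0|+1)^2/2$. With this prior and Assumption 1, (1.2) therefore gives consistency in probability whenever $p+|\theta_0|^2=o(n)$.

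## 5. Other priors for the regression parameter

Priors with atoms, poles or zeros can be handled at the price of conditions on $f_0$. By Remark 4.2, part (b) below contains Theorem 4.1 of AGGR. It omits their continuity, positivity and second-moment conditions.

**Theorem 5.1.** *Under Assumption 1, conclusion (4.1) holds in each of the following cases.*

(a) *$f_0\in\mathrm{KL}(\tilde\Pi)$; $\mu$ dominates a positive multiple of Lebesgue measure near $\theta_0$; $\log_+|x_n|=o(n)$; and $K(f_0,g_0)<\infty$ for some density $g_0$ with Lipschitz logarithm, such as the Cauchy.*

(b) *$\theta_0$ is in the support of $\mu$; the covariates are bounded; and for each $\delta>0$ there are $a_0>0$ and $g\in\mathrm{KL}(\tilde\Pi)$ such that $f_0(\cdot-a)\le(1+\delta)g$ for $|a|<a_0$.*

**Proof.** By (3.6) and Fubini's theorem,
$$\mathrm E_0[1_{G_\eta}(Y)\,I_n\,\Pi(\mathcal W_\eta\mid Y)]\le e^{-n\eta^2/2}.$$
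The proof of Theorem 4.1 therefore applies, with $I_n$ in place of $R_n$, once we show that
$$\liminf n^{-1}\log I_n\ge0\quad\text{a.s.}\tag{5.1}$$

(a) Fix $\delta>0$. For a bounded function $\psi$, the density $g\propto g_0e^\psi$ satisfies
$$K(f_0,g)=K(f_0,g_0)-\int f_0\psi+\log\int g_0e^\psi.$$
Take for $\psi$ the function $\log(f_0/g_0)$, truncated to $[-M,M]$ for a large $M$ and then smoothed by a narrow smooth kernel. Two applications of dominated convergence give a density $g$ with $K(f_0,g)<\delta$ and with $\log g$ Lipschitz, say with constant $\ell$.

Let $c$ and $r$ be as in Lemma 2.1. Let $T_n$ be the ball about $0$ of radius $(r/2)\wedge(1+\sum_{i\le n}|x_i|)^{-1}$. Its volume is $|T_n|=e^{-o(n)}$, and $g^n(z)\le e^\ell g^n(z-Xt)$ for $t\in T_n$. Lemma 2.1 gives
$$\mathrm E_0\Big[H(Y)\frac{g^n(Y)}{f_0^n(Y)}\Big]\le\frac{e^\ell}{|T_n|}\int g^n(w)\int_{T_n}H(w+Xt)\,dt\,dw\le\frac{e^\ell}{c|T_n|}.$$
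By the Borel–Cantelli lemma, the variable in square brackets is eventually at most $e^{n\delta}$. By (2.1) and the strong law, $R_n$ and $g^n(Y)/f_0^n(Y)$ eventually exceed $e^{-n\delta}$. Since $H(Y)=R_n/I_n$, we get $I_n\ge e^{-3n\delta}$ for large $n$, almost surely. This proves (5.1).

(b) Fix $\delta$, with the corresponding $a_0$ and $g$. The set of $(f,t)$ with $K(g,f)<\delta$ and $\sup_i|x_i^Tt|<a_0$ has positive prior probability. Fix such a pair, and put $U_i=Y_i-x_i^Tt$ and $\psi=\log_+(g/f)$. Then
$$\log\{f_0(Y_i)/f(U_i)\}\le\delta+\psi(U_i),\qquad P_0\{\psi(U_i)>s\}\le1\wedge(1+\delta)P_g(\psi>s).$$
By the quantile transformation, the independent variables $\psi(U_i)$ can be dominated termwise by i.i.d. variables with mean at most $(1+\delta)\int g\psi$. Also $\int g\psi\le K(g,f)+\sqrt{K(g,f)/2}$ (AGGR, Lemma A.1).

The strong law, followed by Fubini's theorem and Fatou's lemma, now gives
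$$\liminf n^{-1}\log I_n\ge-\delta-(1+\delta)\big(\delta+\sqrt{\delta/2}\big)\quad\text{a.s.}$$
Letting $\delta\to0$ proves (5.1). □

## 6. Sharpness of the conditions

### 6.1. The prior for the regression parameter

Both halves of Assumption 2 are needed in Theorem 4.1. In particular, an atom or a pole of $\mu$ far from $\theta_0$ can destroy consistency. As in Diaconis and Freedman (1986), the posterior is misled by symmetric distributions with a wrong centre.

**Theorem 6.1.** *Let Assumption 1 hold, and let the restriction of $\mu$ to a neighbourhood of $\theta_0$ have a continuous density. The posterior is weakly consistent at $(f_0,\theta_0)$ for all $\tilde\Pi$ and all symmetric $f_0\in\mathrm{KL}(\tilde\Pi)$ if and only if Assumption 2 holds. If it fails, inconsistency occurs even with $\tilde\Pi(\{f_0\})=1/2$.*

**Proof.** Sufficiency is Theorem 4.1. Suppose that Assumption 2 fails. Let $B(t,h)$ denote the ball with centre $t$ and radius $h$. Take $B=B(0,r)$, $r\le1$, on which $\mu$ has a bounded continuous density $\mu'$.

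*Step 1: the competing points.* Put $d(t)=\liminf_{h\to0}h^{-p}\mu(B(t,h))$. If $d\le C$ on a Borel set $E$, then $\mu(E)\le C|E|/|B(0,1)|$ (Mattila 1995, Lemma 2.13). So if $\mu'(0)>0$, failure of Assumption 2 forces $d$ to be unbounded on $B^c$. The same fact shows that $d>0$ $\mu$-almost everywhere. So if $\mu'(0)=0$, we may reduce $r$ until $d>0$ somewhere on $B^c$. In both cases,
$$\inf\{\mu'(0)/d(t):t\notin B,\ d(t)>0\}=0.\tag{6.1}$$

*Step 2: one narrow spike.* Let $u_h$ be the uniform density on $[-h,h]$. For a density $\psi$ and a point $t^*$, define functions of $z\in\mathbb R^n$ by
$$A(\psi)=\int_B\psi^n(z-Xt)\,d\mu(t),\qquad A^*(\psi)=\int\psi^n(z-X(t-t^*))\,d\mu(t).$$
Let $\phi$ be a finite mixture of the $u_h$, and let $0<q<1$ and $k\ge1$. We claim that for every large $n$ there are $t^*\notin B$ and $h\le1$ such that $\psi=(1-q)\phi+qu_h$ satisfies
$$P_\psi^n\big\{A(\psi)<4^{-k}(2n)^{-n}A^*(\psi)\big\}>1-1/k.\tag{6.2}$$

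Generate $z$ by placing each index in a set $S$ independently with probability $q$. Put $z_i=h\xi_i$ for $i\in S$ and $z_i=\zeta_i$ otherwise, with independent $\xi_i\sim u_1$ and $\zeta_i\sim\phi$. Call $S$ *rich* if $\{x_i:i\in S\}$ spans $\mathbb R^p$ and still does so after any one index is deleted.

By Assumption 1, every tail of the design spans $\mathbb R^p$. So there are infinitely many disjoint finite spanning blocks, and $S$ is rich if it contains two of them. Fix $n$ so large that $S$ is rich with probability greater than $1-1/(3k)$. The constants below do not depend on $h$ or $t^*$.

For every $a$ we have $\mathrm E\,\psi(\zeta_i-a)\le\|\phi\|_\infty$ and $\psi(h\xi_i-a)\le\|\phi\|_\infty+h^{-1}1\{|a|\le2h\}$. Consequently
$$\mathrm E[A(\psi)\mid S]\le C\sum_{J\subset S}h^{-|J|}\,\mu\{t\in B:|x_i^Tt|\le2h\text{ for all }i\in J\}.$$
Let $S$ be rich. If $J\ne S$ and $\{x_i:i\in J\}$ has rank $p_J$, then $p\le p_J+|S|-1-|J|$. The corresponding term is thus $O(h^{p_J-|J|})=O(h^{p+1-|S|})$. For $J=S$, the set lies in $B(0,Ch)$. By Markov's inequality, with probability greater than $1-2/(3k)$,
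$$A(\psi)\le C_1h^{p-|S|}\{\mu'(0)+o(1)\},\tag{6.3}$$
where the $o(1)$ term is non-random and tends to zero with $h$.

Almost surely $|\xi_i|<1$, and $\phi$ is constant and positive near each $\zeta_i$. Hence there is a constant $c_1>0$ such that, with probability at least $1-1/(3k)$, we have $\psi^n(z-Xs)\ge c_1h^{-|S|}$ for all $|s|\le c_1h$. On this event,
$$A^*(\psi)\ge c_1h^{-|S|}\mu(B(t^*,c_1h)).\tag{6.4}$$
The ratio of the right-hand sides of (6.3) and (6.4) has upper limit at most $C_1c_1^{-p-1}\mu'(0)/d(t^*)$ as $h\to0$. Choose $t^*$ by (6.1), and then take $h$ small. This proves (6.2).

*Step 3: the true density.* For fixed $n$ and $t^*$, the maps $\psi\mapsto\psi^n$, $A(\psi)$ and $A^*(\psi)$ are continuous from densities in $L_1(\mathbb R)$ to $L_1(\mathbb R^n)$. So (6.2) defines an $L_1$-open set of densities.

Start from $\phi_0=u_1$, and use Step 2 to construct $\phi_k=(1-q_k)\phi_{k-1}+q_ku_{h_k}$ satisfying (6.2) with $n=n_k$ and $t^*=t_k^*$. We may take $n_k\uparrow\infty$ and $\gamma_{n_k}\ge\gamma>0$. If the $j$th inequality persists within $L_1$-distance $e_j$ of $\phi_j$, choose $q_k\le2^{-k-1}\min(1,e_1,\ldots,e_{k-1})$. Then the $L_1$-limit $f_0$ of the $\phi_k$ satisfies (6.2) for every $k$. It is a mixture of the $u_h$ with weight at least $1/2$ on $u_1$.

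*Step 4: the prior.* Put
$$g_k(y)=\frac1{2n_k}\sum_{i=1}^{n_k}\{f_0(y+x_i^Tt_k^*)+f_0(y-x_i^Tt_k^*)\},\qquad\tilde\Pi=\tfrac12\delta_{f_0}+\sum_{k\ge1}2^{-k-1}\delta_{g_k}.$$
A shift by $a$ cannot increase the mass that any $u_h$ gives to $[-1,1]$. For $u_1$ it reduces that mass by at least $(1\wedge|a|)/2$. Hence
$$\int_{-1}^1(f_0-g_k)\ge\rho_{n_k}(t_k^*)/4\ge\gamma r/4,$$
so some weak neighbourhood $\mathcal U$ of $f_0$ contains no $g_k$.

For $n=n_k$ we have $g_k^n(z-Xt)\ge(2n)^{-n}f_0^n(z-X(t-t_k^*))$. By (6.2), with $P_0$-probability greater than $1-1/k$,
$$\Pi(\mathcal U\times B\mid Y)\le2^k(2n)^nA(f_0)/A^*(f_0)<2^{-k}.$$
Thus the posterior is inconsistent. □

### 6.2. The rate

The term $\sqrt{p/n}$ in Theorem 4.2 is already present when the errors are known to be normal. One might hope that $\varepsilon_n$ affects only $F$, since for smooth priors $\theta$ is estimated as well as if $f_0$ were known (Chae *et al.* 2019a). In general this is false. Castillo (2012) gives examples of bias caused by the nuisance prior in other semi-parametric models.

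**Theorem 6.2.** *Let the $x_i$ be bounded with first coordinate $1$, and let Assumption 2 hold. Suppose that $\varepsilon_n\downarrow0$, $n\varepsilon_n^2\uparrow\infty$ and $0<\tau_n=o(\varepsilon_n)$. Then there are $f_0\in\mathcal F$ and a prior $\tilde\Pi$ satisfying (4.3) such that*
$$\Pi\{|\theta-\theta_0|\le\tau_n\mid Y\}\to0$$
*in $P_0$-probability along a subsequence. Moreover, $\log f_0$ is uniformly continuous, and $\log(f/f_0)$ is bounded for $\tilde\Pi$-almost every $f$.*

**Proof.** *Step 1: construction.* Let $\phi$ be the piecewise linear function with $\phi(j)=2^{-|j|}/3$ for $j\in\mathbb Z$. Then $\log\phi$ is 1-Lipschitz and $\sum_j\phi(y+j)=1$. Hence $\int\phi\psi=\int_0^1\psi$ for every bounded $\psi$ of period 1.

Put $b_0=1/8$, $N_0=2$ and $\omega_0=2\pi$. For $k\ge1$, put
$$b_k=\varepsilon_{n_k},\qquad N_k=n_kb_k^2,\qquad\omega_k=2\pi\lceil(\varepsilon_{n_k}\tau_{n_k})^{-1/2}\rceil.$$
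As $n_k\to\infty$, we have $\omega_k\tau_{n_k}\to0$ and $\omega_kb_k\to\infty$. So we can choose $n_k$ inductively so that $\omega_k>\omega_{k-1}$ and
$$b_k\le\frac{b_{k-1}}k,\qquad N_k\ge kN_{k-1},\qquad\omega_k\tau_{n_k}\le\frac1k,\qquad1+\sum_{j=1}^{k-1}b_j\omega_j\le\frac{b_k\omega_k}k.\tag{6.5}$$

Fix $l_0$ with $\varepsilon_{l_0}\le1/2$ and $l_0\varepsilon_{l_0}^2\ge2$. For $k\ge1$ and $l\ge l_0$, define
$$\begin{aligned}f_0(y)&=\phi(y)\Big\{1+\sum_{j\ge1}b_j\cos\omega_jy\Big\},\\ f_k(y)&=f_0(y)-2b_k\phi(y)\cos\omega_ky,\\ g_l(y)&=f_0(y)+\tfrac12\varepsilon_l\phi(y)\cos\omega_0y.\end{aligned}$$
These are symmetric densities between $\phi/2$ and $3\phi/2$, and $\log f_0$ is uniformly continuous.

Give $g_l$ prior mass $e^{-l\varepsilon_l^2}-e^{-(l+1)\varepsilon_{l+1}^2}$. Give $f_k$ mass $e^{-N_{k-1}}$ for $k\ge2$, and give $f_1$ the rest. Since $K(f_0,g_l)\le\int(f_0-g_l)^2/g_l\le\varepsilon_l^2$, condition (4.3) holds for $n\ge l_0$.

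*Step 2: the numerator.* Let $n=n_k$ with $k$ large, and let $B=\{|t|\le\tau_n\}$. For $0\le j\le k$, put $S_j=n^{-1}\sum_i\cos\omega_jY_i$. By symmetry of $f$, the mean of $S_j$ under $(f,t)$ is
$$\Big(\frac1n\sum_i\cos(\omega_jx_i^Tt)\Big)\int f(y)\cos\omega_jy\,dy.$$
For $t\in B$, the first factor is at least $1/2$ by (6.5). Therefore:

- under $P_0$, $S_0$ has mean $0$, and $S_j$ has mean $b_j/2\ge b_k/2$ for $1\le j\le k$;
- under $(f_j,t)$ with $1\le j\le k$ and $t\in B$, $S_j$ has negative mean;
- under $(g_l,t)$ with $l<n$ and $t\in B$, $S_0$ has mean at least $b_k/8$.

Let $G$ be the event that $S_0\le b_k/16$ and $S_j\ge b_k/4$ for $1\le j\le k$. By Hoeffding's inequality, $P_0(G^c)\le(k+1)e^{-N_k/512}\to0$, and $G$ has probability at most $e^{-N_k/512}$ under each alternative just listed. The remaining densities have total prior mass at most $3e^{-N_k}$. Hence
$$\mathrm E_0[1_G\,I_n\,\Pi(\theta\in B\mid Y)]\le4\mu(B)e^{-N_k/512}.\tag{6.6}$$

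*Step 3: the denominator.* A shift by half a period restores the sign that was reversed in $f_k$. Let $B^*=B+(\pi/\omega_k,0,\ldots,0)^T$. For $t\in B^*$, each $a=x_i^Tt$ equals $\pi/\omega_k+O(\tau_n)$. Treating the frequencies below, at and above $\omega_k$ separately, (6.5) gives
$$\sup_y\Big|\frac{f_k(y-a)}{f_0(y)}-1\Big|\le C\Big\{\frac{1+\sum_{j=1}^{k-1}b_j\omega_j}{\omega_k}+b_k\omega_k\tau_n+\sum_{j>k}b_j\Big\}\le\frac{C'b_k}k.$$
Bounding $K$ by the chi-squared divergence, we obtain $K(f_0^n,f_k^n(\cdot-Xt))=O(N_k/k^2)$ uniformly on $B^*$. Lemma A.1 with $b=N_k/k$ now gives, with probability tending to one,
$$I_n\ge e^{-N_{k-1}}\mu(B^*)e^{-N_k/k}\ge\mu(B^*)e^{-2N_k/k}.$$
By Assumption 2, $\mu(B)/\mu(B^*)$ is bounded. The result follows from (6.6). □

**Remark 6.1.** For a design of the kind considered by AGGR, this example satisfies all the hypotheses of their Theorem 4.1, with $g_\eta=f_0$. Any positive sequence $\tau_n\to0$ is covered, by taking $\varepsilon_n^2=n^{-1}\sum_{j\le n}\sup_{i\ge j}(\tau_i+1/i)$. Those hypotheses therefore imply no rate at all for $\theta$. The example does not decide whether the $\sqrt n$ rate holds for a particular prior such as a Polya tree.

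## 7. Polya trees and Dirichlet mixtures

Let $\alpha$ be a positive continuous density on $\mathbb R^+$. Consider the Polya tree on the dyadic quantile partitions of $\alpha$, with $\mathrm{Beta}(r_m,r_m)$ splitting variables at level $m$. If $\sum_mr_m^{-1}<\infty$, its Kullback–Leibler support contains every density $g$ with $K(g,\alpha)<\infty$ (Ghosal and van der Vaart 2017, Section 7.1). The map $g\mapsto g(|\cdot|)/2$ preserves $K$. Taking $\tilde\Pi$ to be the image of the Polya tree under this map, we obtain the following from Theorem 4.1.

**Corollary 7.1.** *If Assumptions 1 and 2 hold and $\sum_mr_m^{-1}<\infty$, then (4.1) holds for every $f_0\in\mathcal F$ with $K(f_0,\alpha(|\cdot|)/2)<\infty$.*

This includes the common choice $r_m=m^2$, which the condition $\sum_mr_m^{-1/2}<\infty$ of AGGR excludes.

For mixtures, and indeed for any prior on densities $g$ on $\mathbb R$, let $\tilde\Pi$ be the law of $g^s(y)=\{g(y)+g(-y)\}/2$. If $f_0$ is symmetric, convexity gives $K(f_0,g^s)\le K(f_0,g)$. Under Assumptions 1 and 2, every Kullback–Leibler support theorem for density estimation thus yields (4.1) with no further condition. Such theorems for Dirichlet mixtures are given by Tokdar (2006) and Wu and Ghosal (2008a). Likewise, every prior mass bound of the form (4.3) yields a rate through Theorem 4.2.

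## 8. Stochastic regressors

Suppose that the $x_i$ are i.i.d. and independent of the errors. Let their law be known, or be independent of $(f,\theta)$ under the prior, so that it cancels from the posterior of $(f,\theta)$.

**Corollary 8.1.** *Let $f_0\in\mathrm{KL}(\tilde\Pi)$ be symmetric, and let Assumption 2 hold. If $P(x_1^Tv=0)<1$ for every $v\ne0$, then (4.1) holds almost surely.*

**Proof.** The function $(x,v)\mapsto1\wedge|x^Tv|$ is bounded and continuous. By the uniform strong law on the unit sphere,
$$\gamma_n\to\min_{|v|=1}\mathrm E(1\wedge|x_1^Tv|)>0\quad\text{a.s.}$$
Now condition on the covariates and apply Theorem 4.1. □

No moment of the covariates is required. The remaining condition on their law is necessary, because without it $\theta$ is not identifiable.

## Appendix

**Proof of Lemma 3.1.** Only finitely many index sets occur in $\Delta$, and by right-continuity $(s,u)$ may be taken rational. So $\Delta$ is measurable.

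Each set $\{(x,y):x^Tv\ge0,\ y\le u+x^Ts\}$ is an intersection of at most two half-spaces of $\mathbb R^{p+1}$. By Sauer's lemma, these sets form a class of VC dimension $V\le10(p+2)$. Over such a class, the expected supremum of the absolute Rademacher average at any $n$ points is at most a universal multiple of $\sqrt{V/n}$ (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.4).

Symmetrization requires only independence of the pairs $(x_i,z_i)$. It gives $\mathrm E\Delta\le\frac12C_0\sqrt{p/n}\le\eta/2$ for a universal $C_0$. Changing one $z_i$ changes $\Delta$ by at most $1/n$, so the bounded differences inequality (McDiarmid 1989) gives $P(\Delta>\mathrm E\Delta+a)\le e^{-2na^2}$. Take $a=\eta/2$. □

The last lemma is a standard lower bound for an integrated likelihood ratio.

**Lemma A.1.** *Let $q=\int q_s\,d\nu(s)$ be a mixture of densities, and let $q_*$ be a density with $K(q_*,q_s)\le A$ for $\nu$-almost all $s$. Then $P_{q_*}(q/q_*<e^{-b})\le(A+1)/b$ for all $b>0$.*

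**Proof.** By convexity, $K(q_*,q)\le A$. Also $\int q_*\log_+(q/q_*)\le\int q=1$. Hence $\int q_*\log_+(q_*/q)\le A+1$, and Markov's inequality applies. □
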